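\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\Attn}{\mathrm{Attn}}

\title{A Short Proof for Differentially Private Cross-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-attention lets a generative model read keys and values that may be confidential. Ke, Liang, Shi, Song and Zhang state that it can be computed with $(\epsilon,\delta)$-differential privacy under adaptive queries. For context length $n$, dimension $d$, and a polynomial kernel of rank $r$ and accuracy $\epsilon_s$, their bounds are $\wt O(ndr^2)$ space and initialization time, $\wt O(dr^2)$ query time, relative error $2\epsilon_s/(1-\epsilon_s)$, and additive error nearly proportional to $1/n$. We give a short, elementary proof. A single application of the Laplace mechanism replaces their trees, distance queries, composition theorems, medians and nets, and it gives pure privacy for all outputs together. The proof also covers values of both signs, for which one step of the original argument fails.
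\end{abstract}

\section{Introduction}

Retrieved documents and system prompts reach a generative model as the keys and values of an attention layer~\cite{vsp17}. A user who queries the layer repeatedly may learn about them. Ke, Liang, Shi, Song and Zhang~\cite{kls24} address this with differential privacy (DP). They rewrite attention in terms of weighted squared distances and answer those with noisy binary trees. They then combine the trees by advanced composition, take medians of independent copies, and handle adaptivity with a net. This suggests a question:

\begin{center}
{\it Can the same guarantees be obtained by perturbing a single sum?}
\end{center}

We show that they can. The rows of a query matrix are processed separately, so we define the problem for one token.

\begin{definition}[Softmax cross-attention]\label{def:cross}
Let $R,R_w\ge1$. For private matrices $K\in[0,R]^{n\times d}$ and $V\in[-R_w,R_w]^{n\times d}$ with rows $K_j,V_j$, and a public token $q\in[0,R]^d$, set
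\[
\Attn(q,K,V):=\frac{\sum_{j=1}^n \exp(\langle q,K_j\rangle/d)\,V_j}{\sum_{j=1}^n \exp(\langle q,K_j\rangle/d)}\in\R^d .
\]
\end{definition}

\begin{theorem}[Main result; informal version of Theorem~\ref{thm:main}]
Let $r,s,\epsilon_s$ be the rank, degree and accuracy of the polynomial kernel, and let $n$ be large enough. There is an $(\epsilon,0)$-DP data structure for cross-attention with $\wt O(ndr^2)$ space and initialization time and $\wt O(dr^2)$ time per token. With probability $1-p_f$, it answers all tokens with relative error $2\epsilon_s/(1-\epsilon_s)$ and additive error $\wt O((1-\epsilon_s)^{-1}n^{-1}\epsilon^{-1}R^{2s}R_wr^2)$.
\end{theorem}

This paper makes three contributions.
\begin{itemize}
\item One lemma about a noisy sum gives privacy, accuracy and robustness to adaptive queries (Lemma~\ref{lem:sum}).
\item With Taylor features, that lemma yields the bounds of~\cite{kls24} for every $n$, with relative error measured against $\Attn(q,K,|V|)$ (Theorem~\ref{thm:alln}).
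\item The theorem of~\cite{kls24} measures relative error against $|\Attn(q,K,V)|$, which can be much smaller. A polynomial kernel of fixed degree does not achieve this (Section~\ref{sec:disc}). One use of Lagrange interpolation (Lemma~\ref{lem:grid}) gives the bound as stated, within the stated time and space.
\end{itemize}

\section{Related Works}

\paragraph{Private Release of Polynomials and Kernel Sums.}
Adding noise once to the coefficients of an expansion is an established method. Closest to Lemma~\ref{lem:sum} are the polynomial release theorem of Thaler, Ullman and Vadhan~\cite[Theorem 3.1]{tuv12} and the noisy feature sums of Wagner, Naamad and Mishra~\cite{wnm23}. Our mechanism is theirs, with vector weights and a final division. Their error and time bounds grow with the number of features, which is $(\log n)^{O(d)}$ at the accuracy $1/n$ that we need. We therefore bound the noise by the total size of the features instead of their number. Related ways of shaping noise by a kernel appear in~\cite{hrw13,lr23}.

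\paragraph{Attention through Feature Maps.}
Storing the sum of feature--value outer products is the idea behind linear attention~\cite{kvpf20}. Alman and Song~\cite{as23} analyze polynomial features for Softmax attention, and~\cite{kls24} builds on their result. We know of no other proof of the theorem of~\cite{kls24}.

\paragraph{Evaluation along Curves.}
Bhargava, Ghosh, Kumar and Mohapatra~\cite{bgkm23} evaluate a polynomial over a finite field by tabulating it on a small grid and interpolating along a low-degree curve through the input. Lemma~\ref{lem:grid} is an approximate version of their idea over the reals. Reading digits as polynomial coefficients is familiar from Toom--Cook multiplication.

\section{Preliminary}\label{sec:preli}

\noindent{\bf Notations.}
Logarithms are natural, $|V|$ is taken entrywise, and $O(\cdot)$ hides absolute constants only. For $\alpha\in\mathbb Z_{\ge0}^d$, write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $x^\alpha=\prod_ix_i^{\alpha_i}$. Real arithmetic, sampling noise and rounding to an array index take unit time, as they do in~\cite{kls24}.

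\medskip\noindent{\bf Parameters.}
Let $\epsilon,\delta,\delta'\in(0,1)$, $\epsilon_s\in(0,0.1)$ and $p_f\in(0,0.01)$. Let $s\ge1$ be a degree at which the Taylor polynomial of $\exp$ has relative error at most $\epsilon_s$ on $[0,R^2]$. Remark~\ref{rem:s} checks that a degree of the order used in~\cite{kls24} suffices. Let $r\ge\binom{s+d}{d}$, for example their value $\binom{2s+2d}{2s}$. Put
\[
\Gamma_{R,s}:=\max_{1\le j\le s}\frac{R^j}{\sqrt{j!}},\qquad
l:=\Big\lceil r\log\frac{dR}{\epsilon_sp_f}\Big\rceil,\qquad
L:=\log\frac{2(d+1)}{p_f}.
\]
Then
\begin{equation}\label{eq:par}
r\ge sd+1\ge d+1,\qquad \Gamma_{R,s}\ge1,\qquad l\ge rL\ge 5r .
\end{equation}
The proof of Theorem~\ref{thm:main} uses nothing else about $r$ and $s$.

\medskip\noindent{\bf Differential Privacy Definitions.}
Two inputs $(K,V)$ are \emph{neighbors} if they differ in a single pair $(K_j,V_j)$.

\begin{definition}[$(\epsilon,\delta)$-DP]
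An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{definition}

Let $\mathrm{Lap}(\sigma)$ have density $e^{-|z|/\sigma}/(2\sigma)$. We need one fact about privacy.

\begin{fact}[Laplace mechanism and post-processing, \cite{dmns06,dr14}]\label{fac:lap}
Suppose $\|f(X)-f(X')\|_1\le\Delta$ for all neighbors $X,X'$. Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to each entry of $f(X)$ is $(\epsilon,0)$-DP. So is any randomized function of the result.
\end{fact}

\section{Main Results: Cross-Attention}

Rescale the keys and the token to $x_j:=K_j/R$ and $y:=q/R$ in $[0,1]^d$. Let $w_j:=(1,V_j/R_w)\in[-1,1]^{d+1}$, with coordinates $0,\dots,d$. Define
\[
\kappa(x,y):=\exp(R^2\langle x,y\rangle/d),\qquad F(y):=\sum_{j=1}^n\kappa(x_j,y)\,w_j .
\]
Then $\Attn(q,K,V)_k=R_wF_k(y)/F_0(y)$, and $F_0(y)\ge n$ because $\kappa\ge1$.

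\begin{definition}[Feature map]\label{def:feat}
Let $0\le\eta<1$. A map $\Phi:[0,1]^d\to\R^N$, chosen independently of the data, is an \emph{$(\eta,S)$-feature map} if
\begin{itemize}
\item $|\langle\Phi(x),\Phi(y)\rangle-\kappa(x,y)|\le\eta\,\kappa(x,y)$ for all $x,y$, and
\item its coordinates satisfy $|\Phi_\alpha(x)|\le\beta_\alpha$ for all $x$, for some numbers with $\sum_\alpha\beta_\alpha=S$.
\end{itemize}
\end{definition}

\begin{algorithm}[!ht]
\caption{Private cross-attention from an $(\eta,S)$-feature map $\Phi$}\label{alg}
\begin{algorithmic}[1]
\State {\bf data structure} \textsc{DPFeatureSum}
\Procedure{Init}{$K,V,\epsilon$}
\State Draw $Z\in\R^{N\times(d+1)}$ with independent $\mathrm{Lap}(\sigma)$ entries, where $\sigma=2(d+1)S/\epsilon$
\State Store $M\gets\sum_{j=1}^n\Phi(x_j)w_j^\top+Z$
\EndProcedure
\Procedure{Query}{$q$}
\State $\wt F\gets M^\top\Phi(q/R)$ and $\wt D\gets\max\{\wt F_0,n\}$
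\State \Return $z=R_w\cdot(\wt F_1,\dots,\wt F_d)/\wt D$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next theorem gives every guarantee of~\cite[Theorems 4.1 and G.11]{kls24}, with Algorithm~\ref{alg} in place of their data structure.

\begin{theorem}[Softmax cross-attention]\label{thm:main}
Let $n$ be large enough in terms of $d$ and $R$. For a suitable $\Phi$, Algorithm~\ref{alg} can be implemented in $O(lnrd)$ space so that:
\begin{itemize}
\item \textsc{Init} takes $O(lnrd)$ time and \textsc{Query} takes $O(ldr\log n)$ time.
\item The answers to any sequence of adaptively chosen tokens are jointly $(\epsilon,0)$-DP, and hence $(\epsilon,\delta+\delta')$-DP.
\item With probability at least $1-p_f$, simultaneously for all $q\in[0,R]^d$ and $k\in[d]$,
\[
|z_k-\Attn(q,K,V)_k|\le\frac{2\epsilon_s}{1-\epsilon_s}|\Attn(q,K,V)_k|
+O\Big(\frac{l\,\Gamma_{R,s}^2R_wr\sqrt{\log(l/\delta')}\,\log^{3/2}n}{(1-\epsilon_s)\,n\,\epsilon}\Big).
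\]
\end{itemize}
\end{theorem}

The hypothesis that $n$ is large is also made in~\cite{kls24}. The following companion result does not need it.

\begin{theorem}[Every context length]\label{thm:alln}
For every $n\ge1$, Algorithm~\ref{alg} with Taylor features of degree $s$ uses $O(rd)$ space, $O(nrd)$ initialization time and $O(rd)$ query time. It has the same privacy guarantee. With probability at least $1-p_f$, for all $q$ and $k$,
\[
|z_k-\Attn(q,K,V)_k|\le\frac{2\epsilon_s}{1-\epsilon_s}\Attn(q,K,|V|)_k+\frac{16\,l\,\Gamma_{R,s}^2R_wr}{(1-\epsilon_s)\,n\,\epsilon}.
\]
\end{theorem}

If column $k$ of $V$ has one sign, the relative terms of the two theorems coincide.

\section{Key Data Structure: DPFeatureSum}

\subsection{Technique Overview}

Every answer is computed from $M$, so privacy is paid for once. The noise in every answer is bounded by a weighted sum of the $|Z_{\alpha,k}|$ that does not involve the token, so one event covers all tokens. It remains to choose $\Phi$. For Taylor features, $S$ stays bounded as the degree grows. Degree $\log n$ therefore makes both the bias and the noise proportional to $1/n$. To keep this fast, we evaluate the features only on a coarse grid and interpolate.

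\subsection{Privacy, Accuracy and Adaptive Queries}

\begin{lemma}[Noisy feature sum]\label{lem:sum}
Let $\Phi$ be an $(\eta,S)$-feature map and let $\zeta:=4(d+1)S^2L/\epsilon$. Any adaptive interaction with Algorithm~\ref{alg} is $(\epsilon,0)$-DP. With probability at least $1-p_f$, for all $q$ and $k$,
\[
|z_k-\Attn(q,K,V)_k|\le\frac{2\eta}{1-\eta}\Attn(q,K,|V|)_k+\frac{2R_w\zeta}{(1-\eta)n}.
\]
\end{lemma}

\subsection{Softmax Activation}

For $t\ge1$ and $x\in\R^d$, define the Taylor features
\[
P_t(x):=(a_\alpha x^\alpha)_{|\alpha|\le t},\qquad a_\alpha:=\sqrt{(R^2/d)^{|\alpha|}/\alpha!},\qquad S_t:=\sum_{|\alpha|\le t}a_\alpha .
\]
There are $N_t:=\binom{t+d}{d}\le(t+1)^d$ of them. Each follows from an earlier one in $O(1)$ operations, by raising one exponent. So $P_t(x)$ takes $O(N_t)$ time.

\begin{lemma}[Taylor features]\label{lem:taylor}
We have
\begin{equation}\label{eq:taylor}
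\langle P_t(x),P_t(y)\rangle=\sum_{m=0}^t\frac{(R^2\langle x,y\rangle/d)^m}{m!}.
\end{equation}
On $[0,1]^d$, this approximates $\kappa(x,y)$ with relative error at most $(eR^2/(t+1))^{t+1}$. Moreover, $S_t^2\le2^de^{2R^2}$ for every $t$.
\end{lemma}

\subsection{Interpolation from a Coarse Grid}\label{sec:grid}

From now on, set
\[
t:=\lceil\log n\rceil,\quad h:=3d,\quad T:=h^2,\quad b:=\lceil n^{1/T}\rceil,\quad B:=b^h,\quad G:=\big(B^{-2}\mathbb Z\cap[0,2)\big)^d .
\]
Thus $B^h=b^T\ge n$ and $|G|=(2B^2)^d\le2^{d+6d^2}n^{2/3}$. In Theorem~\ref{thm:main}, ``large enough'' means
\begin{equation}\label{eq:large}
b\ge4(t+T)^{T+1},\qquad |G|\,N_t\le n,\qquad \log n\ge e^2R^2,\qquad \log^{3/2}n\ge2^de^{2R^2}.
\end{equation}
These hold for all $n\ge n_0(d,R)$, since positive powers of $n$ outgrow powers of $\log n$.

\begin{lemma}[Grid interpolation]\label{lem:grid}
Suppose $b\ge4(t+T)^{T+1}$. There are reals $\lambda_0,\dots,\lambda_T$ and maps $g_0,\dots,g_T:[0,1]^d\to G$, depending only on $n$ and $d$, such that
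\[
\Big|x^\alpha-\sum_{i=0}^T\lambda_i\,g_i(x)^\alpha\Big|\le\frac1n\qquad\text{for all }x\in[0,1]^d\text{ and }|\alpha|\le t .
\]
The $\lambda_i$ take $O(T^2)$ time to compute. Given $x$, the positions of all the $g_i(x)$ in an array indexed by $G$ take $O(d^3)$ time.
\end{lemma}

\section{Discussion}\label{sec:disc}

\textbf{Why is a fixed degree not enough?}
Lemma G.6 of~\cite{kls24} passes from a relative error on each term to a relative error on a signed sum. Cancellation breaks this step. Take $d=R=R_w=q=1$, and let $p$ be a positive polynomial used in place of $\exp$ on $[0,1]$. The function $p(x)e^{-x}$ is not constant, so it differs at two points $x,x'$. Let half of the key--value pairs be $(x,e^{-x})$ and half be $(x',-e^{-x'})$. The true attention is $0$, while the polynomial kernel gives
\[
\frac{p(x)e^{-x}-p(x')e^{-x'}}{p(x)+p(x')}\ne0 .
\]
This bias does not depend on $n$, but the permitted error tends to $0$. A termwise estimate only gives error relative to $\Attn(q,K,|V|)$, as in Theorem~\ref{thm:alln}. This is the sole reason we raise the degree and use Lemma~\ref{lem:grid}.

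\medskip\noindent
\textbf{How large must $n$ be?}
No threshold is specified in~\cite{kls24}, whose last step treats all parameters other than $n$ as constants. Ours is Eq.~\eqref{eq:large}, and it is very large. The first three conditions hold once $n\ge\exp(\mathrm{poly}(d,R))$. They already give the resource bounds and the purely additive error in Eq.~\eqref{eq:final}. The fourth is doubly exponential, and is used only to compare Eq.~\eqref{eq:final} with the bound of~\cite{kls24}. For moderate $n$, Theorem~\ref{thm:alln} is the useful statement.

\section{Conclusion}

Private cross-attention needs only one noisy sum of feature--value products. Taylor's theorem supplies the features. Lagrange interpolation makes them fast at the precision that signed values require.

\begin{thebibliography}{BGKM23}

\bibitem[AS23]{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.

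\bibitem[BGKM23]{bgkm23} V.~Bhargava, S.~Ghosh, M.~Kumar and C.~K.~Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. \emph{J. ACM}, 2023. arXiv:2111.07572.

\bibitem[DMNS06]{dmns06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DR14]{dr14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.

\bibitem[HRW13]{hrw13} R.~Hall, A.~Rinaldo and L.~Wasserman. Differential privacy for functions and functional data. \emph{JMLR}, 2013. arXiv:1203.2570.

\bibitem[KLS+24]{kls24} Y.~Ke, Y.~Liang, Z.~Shi, Z.~Song and J.~Zhang. Provable differentially private computation of the cross-attention mechanism. arXiv:2407.14717. An earlier version, by Y.~Liang, Z.~Shi, Z.~Song and Y.~Zhou, is titled \emph{Differential privacy of cross-attention with provable guarantee}, 2024.

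\bibitem[KVPF20]{kvpf20} A.~Katharopoulos, A.~Vyas, N.~Pappas and F.~Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. \emph{ICML}, 2020.

\bibitem[LR23]{lr23} H.~Lin and M.~Reimherr. Pure differential privacy for functional summaries with a Laplace-like process. arXiv:2309.00125, 2023.

\bibitem[TUV12]{tuv12} J.~Thaler, J.~Ullman and S.~Vadhan. Faster algorithms for privately releasing marginals. \emph{ICALP}, 2012. arXiv:1205.1758.

\bibitem[VSP+17]{vsp17} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[WNM23]{wnm23} T.~Wagner, Y.~Naamad and N.~Mishra. Fast private kernel density estimation via locality sensitive quantization. \emph{ICML}, 2023. arXiv:2307.01877.

\end{thebibliography}

\appendix

\paragraph{Roadmap.}
Section~\ref{app:sum} analyzes Algorithm~\ref{alg}. Section~\ref{app:taylor} treats Taylor features and proves Theorem~\ref{thm:alln}. Section~\ref{app:grid} constructs the interpolation rule. Section~\ref{app:main} proves Theorem~\ref{thm:main}.

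\section{DPFeatureSum Algorithm}\label{app:sum}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
{\bf Privacy.}
Each matrix $\Phi(x_j)w_j^\top$ has entrywise $\ell_1$ norm at most $(d+1)S$. Replacing one pair therefore changes their sum by at most $2(d+1)S$. The transcript of an interaction is a function of $M$ and the user's own randomness, so Fact~\ref{fac:lap} applies.

\medskip\noindent{\bf Noise.}
For every $y$ and every $k\in\{0,\dots,d\}$,
\[
|(Z^\top\Phi(y))_k|\le W_k:=\sum_\alpha\beta_\alpha|Z_{\alpha,k}|.
\]
The weights $\beta_\alpha/S$ sum to $1$, so convexity gives
\[
\mathbb E\,e^{W_k/(2\sigma S)}\le\sum_\alpha\frac{\beta_\alpha}{S}\,\mathbb E\,e^{|Z_{\alpha,k}|/(2\sigma)}=2 .
\]
Since $\zeta=2\sigma SL$, Markov's inequality gives $\Pr[W_k>\zeta]\le2e^{-L}=p_f/(d+1)$. So with probability at least $1-p_f$, all of $W_0,\dots,W_d$ are at most $\zeta$. Assume this event, which does not involve the token.

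\medskip\noindent{\bf Error.}
Fix any $y$ and $k\in[d]$. Let $\rho:=F_k/F_0$ and $\mu:=\sum_j\kappa(x_j,y)|w_{j,k}|/F_0$, so that $|\rho|\le\mu\le1$. Summing the kernel errors and adding the noise gives
\begin{equation}\label{eq:two}
|\wt F_k-F_k|\le\eta\mu F_0+\zeta,\qquad |\wt D-F_0|\le|\wt F_0-F_0|\le\eta F_0+\zeta,
\end{equation}
where the comparison of $\wt D$ with $\wt F_0$ uses $F_0\ge n$. In particular, $F_0\le(\wt D+\zeta)/(1-\eta)$. Hence
\begin{align*}
\Big|\frac{\wt F_k}{\wt D}-\rho\Big|
&=\frac{|(\wt F_k-F_k)+\rho(F_0-\wt D)|}{\wt D}
\le\frac{2\eta\mu F_0+2\zeta}{\wt D}\\
&\le\frac{2\eta\mu}{1-\eta}+\frac{2\zeta}{\wt D}\Big(\frac{\eta\mu}{1-\eta}+1\Big)
\le\frac{2\eta\mu}{1-\eta}+\frac{2\zeta}{(1-\eta)n}.
\end{align*}
The second step uses Eq.~\eqref{eq:two} and $|\rho|\le\mu$, the third uses the bound on $F_0$, and the last uses $\mu\le1$ and $\wt D\ge n$. Multiply by $R_w$ and note that $R_w\mu=\Attn(q,K,|V|)_k$.
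\end{proof}

\section{Softmax Activation}\label{app:taylor}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Eq.~\eqref{eq:taylor} is the multinomial theorem. For $u\in[0,R^2]$, the Taylor remainder of $e^u$ lies between $0$ and $e^uu^{t+1}/(t+1)!$. The relative error bound follows from $m!\ge(m/e)^m$. Finally, summing over all $\alpha$ and applying Cauchy--Schwarz,
\[
S_t^2\le\Big(\sum_{m\ge0}\sqrt{\frac{(R^2/d)^m}{m!}}\Big)^{2d}
\le\Big(\sum_{m\ge0}2^{-m}\cdot\sum_{m\ge0}\frac{(2R^2/d)^m}{m!}\Big)^d=2^de^{2R^2}.\qedhere
\]
\end{proof}

\begin{remark}[Size of $s$]\label{rem:s}
Let $u:=\log(1/\epsilon_s)/R^2$. If $u\le e$, then $s=\lceil e^2R^2\rceil$ gives relative error at most $e^{-s}\le\epsilon_s$. Otherwise take $s=\lceil e\log(1/\epsilon_s)/\log u\rceil$. Then $eR^2/s\le(\log u)/u\le u^{-1/2}$, and the error is at most $u^{-s/2}\le\epsilon_s$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:alln}]
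By Eq.~\eqref{eq:taylor} and the choice of $s$, the map $P_s$ is an $(\epsilon_s,S_s)$-feature map. It has $N_s\le r$ coordinates, which gives the time and space bounds. Cauchy--Schwarz and Eq.~\eqref{eq:taylor} at $x=y=(1,\dots,1)$ give
\[
S_s^2\le r\sum_{|\alpha|\le s}a_\alpha^2=r\sum_{m=0}^s\frac{R^{2m}}{m!}\le r(s+1)\Gamma_{R,s}^2 .
\]
By Eq.~\eqref{eq:par}, $(d+1)(s+1)L\le2(sd+1)L\le2l$. Thus $\zeta\le8lr\Gamma_{R,s}^2/\epsilon$, and Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\section{Interpolation from a Coarse Grid}\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
{\bf Construction.}
Let $\xi_0,\dots,\xi_h\in\{0,\dots,B-1\}^d$ hold the first $h+1$ base-$B$ digits after the point of the coordinates of $x$. The number $1$ is written with all digits equal to $B-1$. Define the curve
\[
\gamma(u):=\frac1B\sum_{m=0}^h\xi_mu^m .
\]
Then $\gamma(1/B)\in[0,1]^d$ is the truncation of $x$, so $\|x-\gamma(1/B)\|_\infty\le B^{-h-1}\le1/(bn)$. For $0\le i\le T$, put
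\[
g_i(x):=\gamma(i/b),\qquad \lambda_i:=\prod_{0\le j\le T,\ j\ne i}\frac{b/B-j}{i-j}.
\]
The vector $B^2g_i(x)=\sum_m\xi_mi^mb^{h-m}$ is integral, and $g_i(x)\in[0,2)^d$ because $i/b\le1/2$. So $g_i(x)\in G$. The $\lambda_i$ are the Lagrange weights for evaluating at $1/B$ from the nodes $i/b$.

\medskip\noindent{\bf Error.}
Fix $|\alpha|\le t$ and let $f(u):=\gamma(u)^\alpha$. Changing one factor at a time gives
\[
|x^\alpha-f(1/B)|\le t/(bn)\le1/(2n).
\]
The polynomial $f$ is a product of at most $t$ polynomials with coefficients in $[0,1]$. Its coefficients therefore lie between $0$ and those of $(1-u)^{-t}$. For $u\in[0,T/b]$, it follows that
\[
0\le f^{(T+1)}(u)\le\frac{(t+T)^{T+1}}{(1-T/b)^{t+T+1}}\le2(t+T)^{T+1}\le\frac b2 .
\]
Here we used $(1-T/b)^{t+T+1}\ge1-T(t+T+1)/b\ge1/2$. The remainder formula for Lagrange interpolation now gives
\[
\Big|f(1/B)-\sum_{i=0}^T\lambda_if(i/b)\Big|\le\frac{b/2}{(T+1)!}\prod_{i=0}^T\Big|\frac1B-\frac ib\Big|\le\frac1{2b^T}\le\frac1{2n},
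\]
since $0\le1/B\le1/b$ makes the product at most $T!/b^{T+1}$. As $f(i/b)=g_i(x)^\alpha$, adding the two errors proves the bound.

\medskip\noindent{\bf Time.}
Each $\lambda_i$ takes $O(T)$ time. Store $g\in G$ at position $\pi(g):=\sum_{c=1}^d(2B^2)^{c-1}B^2g_c$. Since $\pi$ is linear, $\pi(\gamma(u))$ is a scalar polynomial of degree at most $h$. Finding the digits and its coefficients takes $O(dh)$ time. Evaluating it at the $T+1$ nodes takes $O(hT)=O(d^3)$ time.
\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume Eq.~\eqref{eq:large}, and run Algorithm~\ref{alg} with
\[
\Phi(x):=\sum_{i=0}^T\lambda_i\,P_t(g_i(x)).
\]

\noindent{\bf Part 1: Privacy and error.}
Lemma~\ref{lem:grid} gives $|\Phi_\alpha(x)-a_\alpha x^\alpha|\le a_\alpha/n$. Hence $|\Phi_\alpha(x)|\le2a_\alpha$, and
\[
|\langle\Phi(x),\Phi(y)\rangle-\langle P_t(x),P_t(y)\rangle|\le\frac3n\sum_{|\alpha|\le t}a_\alpha^2\le\frac{3e^{R^2}}n ,
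\]
where the last step is Eq.~\eqref{eq:taylor} at $x=y=(1,\dots,1)$. Since $t\ge e^2R^2$, the relative error in Lemma~\ref{lem:taylor} is at most $e^{-t}\le1/n$. As $\kappa\ge1$, the map $\Phi$ is an $(\eta,S)$-feature map with
\[
\eta=4e^{R^2}/n\le1/2,\qquad S^2=4S_t^2\le4\cdot2^de^{2R^2}.
\]
Lemma~\ref{lem:sum} gives the privacy claim. Since $\Attn(q,K,|V|)_k\le R_w$, it also gives, with probability at least $1-p_f$ and for all $q$ and $k$,
\begin{equation}\label{eq:final}
|z_k-\Attn(q,K,V)_k|\le4R_w\Big(\eta+\frac\zeta n\Big)\le\frac{80\cdot2^de^{2R^2}(d+1)L\,R_w}{n\,\epsilon}.
\end{equation}
By Eqs.~\eqref{eq:par} and~\eqref{eq:large}, this is at most $80\,lR_w\log^{3/2}n/(n\epsilon)$. The remaining factors in the claimed additive error, namely $\Gamma_{R,s}^2$, $r$, $\sqrt{\log(l/\delta')}$ and $(1-\epsilon_s)^{-1}$, are all at least $1$. The error bound follows.

\medskip\noindent{\bf Part 2: Time and space.}
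Start with a zero array $H:G\to\R^{d+1}$. For each $j$ and $i$, add $\lambda_iw_j$ to $H(g_i(x_j))$. By Lemma~\ref{lem:grid} and $T^2\le b\le n$, this takes $O(nd^3)$ time. By linearity,
\[
M=\sum_{g\in G}P_t(g)H(g)^\top+Z .
\]
Compute $M$ from this formula, and tabulate $U(g):=M^\top P_t(g)$ for all $g\in G$. Both steps take $O(|G|N_td)=O(nd)$ time and space. Of the data-dependent arrays, keep only $U$, which is a function of $M$. A query evaluates
\[
M^\top\Phi(y)=\sum_{i=0}^T\lambda_i\,U(g_i(y))
\]
in $O(d^3)$ time. In total we use $O(nd)$ space, $O(nd^3)$ initialization time and $O(d^3)$ query time. These are within the claimed bounds, because $d^3\le lrd$ by Eq.~\eqref{eq:par}.
\end{proof}

\end{document}
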